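# FALSE LIMITS OF THE COMPOSITE NEWTON-RAPHSON GRADIENT METHOD FOR SYSTEMS OF CIRCLES AND SPHERES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Hart and Motzkin [8] proved that their composite gradient method solves a linear system from any start, and a nonlinear system from a start near a solution of full rank. We ask how many wrong answers the method can settle on when the start is poor. We take the equations for the intersection of spheres, and obtain the exact answer in the plane.

The system considered is

$$f_j(x)\equiv\|x-a_j\|^2-r_j^2=0\qquad(j=1,\dots,k),\tag{1.1}$$

where $x$ and the centers $a_j$ lie in real $n$-space, $n\ge2$, and $r_j>0$. It can of course be solved by elimination; it serves here to exhibit the behavior of the iteration in the large. With weights $\eta_j>0$ of sum $\omega$, and a factor $\rho>0$, the method of [8] is

$$x^{(m+1)}=x^{(m)}+\rho\sum_{j=1}^k\eta_j\Delta_jx^{(m)},\qquad \Delta_jx=-\frac{f_j(x)\operatorname{grad}f_j(x)}{\|\operatorname{grad}f_j(x)\|^2}.\tag{1.2}$$

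The range $0<\rho\le2/\omega$ is the one guaranteed in [8, Theorem 5.1]. Call a fixed point of (1.2) *stable* if all sequences starting sufficiently near it remain in any preassigned neighborhood of it and converge to it. When (1.1) is consistent, a stable point which is not a solution will be called a *false limit*.

In § 2 a step of the method is written as an average of inversions. In § 3 we prove convergence in the large when the centers lie in a hyperplane. It follows that, for $0<\rho\le2/\omega$, there are no false limits if $k\le n$, and that false limits can be removed by adjoining one unknown. Sections 4 and 5 contain the main result:

*For $k\ge3$ circles with a common point, the method has at most $2k-3$ false limits, whatever the weights and the factor $\rho$. For every $k\ge3$, suitable circles and weights give exactly $2k-3$ false limits for all $\rho$ with $0<\rho\le2/\omega$.*

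The extremal weights are very unequal, but we show that $k-2$ false limits can occur with equal weights. Section 6 shows that no bound linear in $k$ holds for $n\ge3$. With suitable spheres and weights, the number of false limits is then at least of the order $k^{\lceil n/2\rceil}$.

For $n=2$, the fixed points of (1.2) turn out to be the images produced by a gravitational lens of $k$ point masses. Khavinson and Neumann [9], using a dynamical method of Khavinson and Świątek [10], proved that such a lens has at most $5k-5$ images. The bound of § 4 is an application of their argument, and our contribution is its attainment. The lenses of Rhie [13], treated also in [4], have $5k-5$ images. However, a lens consisting of a regular polygon of equal masses about a central mass, with the source at the center, cannot come from a consistent system (Note 4.1). We construct a different family of lenses with $5k-5$ images, in which all but two of the masses lie on a line, at the nodes of a Gauss quadrature formula.

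The construction has points of contact with several earlier ones. Sète, Luce and Liesen [14] create a ring of images by inserting one small mass, and our case $k=3$ is an instance of their device. The description of a closed curve of images by its Schwarz function is used in [6]. Lee and Makarov [11] obtain extremal rational functions from quadrature domains, without requiring positive residues. The moment sequence of Lemma 5.1 is of a kind studied in free probability by Bercovici and Voiculescu [3].

In the literature on locating a point from its distances to known points, Beck, Teboulle and Chikishev [2] study an iteration which averages the projections on the spheres, rather than the inversions. That additional dimensions may remove false minima is a known principle in such problems; see [5]. The argument of § 3 is in the spirit of the Denjoy-Wolff theorem.

We do not determine the exact maximum for equal weights, nor its order of growth for $n\ge3$.

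**2. The composite correction for spheres.** Let

$$I_j(x)=a_j+r_j^2\,\frac{x-a_j}{\|x-a_j\|^2}$$

be the inversion in the $j$th sphere. From (1.2), $\Delta_jx=\frac12(I_j(x)-x)$. Put

$$h=\tfrac12\rho\omega,\qquad c=\sum_j\eta_ja_j/\omega,\qquad \mu_j=\eta_jr_j^2/\omega,$$

and define

$$T(x)=c+\sum_j\mu_j\frac{x-a_j}{\|x-a_j\|^2},\qquad G(x)=\tfrac12\|x-c\|^2-\sum_j\mu_j\log\|x-a_j\|.\tag{2.1}$$

Then $T=\sum(\eta_j/\omega)I_j$, and the approximation which follows $x$ is

$$y=(1-h)x+hT(x)=x-h\operatorname{grad}G(x).\tag{2.2}$$

That the correction is a gradient is a special case of [8, footnote 1]. The range $0<\rho\le2/\omega$ is $0<h\le1$. For every $\rho$, the fixed points of (2.2) are the critical points of $G$.

Apart from an additive constant,

$$\omega G(x)=\sum_j\eta_j\left(\tfrac12\|x-a_j\|^2-r_j^2\log\|x-a_j\|\right).\tag{2.3}$$

The $j$th term is least exactly on the $j$th sphere, where its Hessian is $2\eta_j$ times the orthogonal projection on the normal. Hence, if (1.1) is consistent, its solutions are the points where $G$ attains its absolute minimum.

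Call a critical point of $G$ *attractive* if all eigenvalues of the Hessian there lie strictly between $0$ and $2$. By (2.2), an attractive point is stable for every $h$ with $0<h\le1$, and convergence to it is geometric. It persists under small changes in the data.

The following lemma applies to any map of the form (2.1), with $c$ arbitrary and all $\mu_j>0$.

LEMMA 2.1. *Suppose that $T(\hat x)=\hat x$, and put*

$$\hat r_j=\|\hat x-a_j\|,\qquad\hat\eta_j=\mu_j/\hat r_j^2,\qquad\tau=\sum_j\hat\eta_j .$$

*If $\hat I_j$ is the inversion with center $a_j$ and radius $\hat r_j$, then*

$$T(x)=\sum_j\hat\eta_j\hat I_j(x)+(1-\tau)\hat x.\tag{2.4}$$

*In particular, if $\tau=1$, then $T$ belongs to a system (1.1) having the solution $\hat x$, with radii $\hat r_j$ and weights $\hat\eta_j$.*

*Proof.* Each side of (2.4) differs by a constant vector from $\sum\mu_j(x-a_j)/\|x-a_j\|^2$, and both sides equal $\hat x$ at $x=\hat x$.

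**3. The case of centers in a hyperplane.** In the next theorem (1.1) need not be consistent. Since $G\to+\infty$ at the centers and at infinity, $G$ has an absolute minimum.

THEOREM 3.1. *Let $L$ be the affine hull of the centers, and suppose that $x^{(0)}$ is not in $L$. Let $0<\rho\le2/\omega$, with $\rho<2/\omega$ if $L$ is a single point. Then $\{x^{(m)}\}$ is well defined and converges to the point nearest $x^{(0)}$ among those where $G$ attains its absolute minimum.*

*Proof.* 1. Let $H$ be the closed half-space of dimension $1+\dim L$ which is bounded by $L$ and contains $x^{(0)}$. The distance $t(x)$ from $L$ is an affine function on $H$. Since $G$ is invariant under the isometries fixing $L$ pointwise, it attains its absolute minimum at a point $\hat x$ of $H$. Apply Lemma 2.1 to $\hat x$. The derivative of $G$ with respect to $t^2$ at $\hat x$ is $\frac12(1-\tau)$. Hence $\tau\le1$, and $\tau=1$ unless $t(\hat x)=0$.

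2. For $x$ in $H$ with $t(x)>0$, let $\psi(x)=\|x-\hat x\|^2/t(x)$. By (2.2) and (2.4), $y$ is a convex combination $\sum\theta_iy_i$ of the points

$$x,\quad\hat I_1(x),\ \dots,\ \hat I_k(x),\quad\hat x,$$

with coefficients $1-h,\ h\hat\eta_1,\dots,h\hat\eta_k,\ h(1-\tau)$. Omit the points whose coefficients vanish. All remaining $y_i$ lie in $H$, and

$$\|y_i-\hat x\|^2=\psi(x)\,t(y_i).$$

For $y_i=\hat I_j(x)$ this holds because $\hat I_j$ fixes $\hat x$, and so multiplies both $\|x-\hat x\|^2$ and $t(x)$ by $\hat r_j^2/\|x-a_j\|^2$. For $y_i=\hat x$ both sides vanish, by step 1. Therefore $t(y)>0$, and

$$\|y-\hat x\|^2=\psi(x)\,t(y)-\sum_i\theta_i\|y_i-y\|^2.\tag{3.1}$$

Thus $\psi(y)\le\psi(x)$, with equality only if all $y_i$ coincide.

3. Suppose that equality holds. If $h<1$, then $\hat I_j(x)=x$ for all $j$. If $h=1$, then $\hat I_j(x)=y$ for all $j$. Were $y\ne x$, all centers would lie on the line through $x$ and $y$, which meets $L$ in at most one point; this case was excluded. So in both cases $\|x-a_j\|=\|\hat x-a_j\|$ for all $j$. A point of $H$ is determined by its distances from the centers, and hence $x=\hat x$.

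4. By step 2, the sequence stays in the compact subset of $H$ where $\|x-\hat x\|^2\le\psi(x^{(0)})t(x)$. This set meets $L$ at most in $\hat x$. At a limit point other than $\hat x$, continuity and the monotonicity of $\psi(x^{(m)})$ would give $\psi(y)=\psi(x)$, contrary to step 3. Hence $x^{(m)}\to\hat x$.

It follows that $\hat x$ is the only minimizing point in $H$. The other minimizing points are its images under the isometries fixing $L$, and $\hat x$ is the nearest of these to $x^{(0)}$.

COROLLARY 3.1. *If (1.1) is consistent and the centers lie in a hyperplane, in particular if $k\le n$, there are no false limits for $0<\rho\le2/\omega$.*

*Proof.* A stable point attracts points outside $L$, so Theorem 3.1 applies unless $L$ is a point. In that case all the spheres coincide, and every fixed point is a solution.

COROLLARY 3.2. *Suppose that (1.1) has a solution $\hat x$ and that the centers lie in no hyperplane. Apply the method, with $0<\rho\le2/\omega$, to the system*

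$$f_j(x)+t^2-1=0\qquad(j=1,\dots,k)$$

*in the $n+1$ unknowns $(x,t)$. Then, from every start with $t>0$, the sequence converges to $(\hat x,1)$ at a geometric rate.*

*Proof.* The new spheres have centers $(a_j,0)$, so Theorem 3.1 gives convergence. Their normals $(\hat x-a_j,1)$ at the solution span $(n+1)$-space. By (2.3) the Hessian there is positive definite with trace $2$, so the solution is attractive.

**4. An upper bound for circles.** Let $n=2$, and write points as complex numbers. Then $T(z)=\overline{R(z)}$, where

$$R(z)=\bar c+\sum_{j=1}^k\frac{\mu_j}{z-a_j}.\tag{4.1}$$

The fixed points are the roots of

$$\bar z=R(z),\tag{4.2}$$

which is the lens equation for masses $\mu_j$ at the points $a_j$ and a source at $c$. The Hessian of $G$ has the eigenvalues $1\pm|R'(z)|$. Thus a root of (4.2) is attractive if and only if $|R'|<1$, that is, if and only if it is a nondegenerate minimum of $G$.

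We use two classical facts about a rational function of degree at least $2$ [12, §§ 8, 10].

(F1) The basin of a fixed point whose multiplier has modulus less than $1$ contains a critical point.

(F2) A fixed point with local expansion $\zeta+d\zeta^{N+1}+\cdots$, where $d\ne0$ and $N\ge1$, has $N$ disjoint invariant basins. None contains the fixed point, and each contains a critical point, hence also a critical value.

LEMMA 4.1. *If $n=2$, a point $z^*$ which is stable for some $\rho>0$ is a strict local minimum of $G$.*

*Proof.* The derivative of (2.2) at $z^*$ has the eigenvalues $1-h(1\pm|R'|)$, and stability requires that their moduli be at most $1$. Hence $|R'(z^*)|\le1$. We need consider only $|R'(z^*)|=1$, and then $h\le1$.

If $h=1$, the iterates of the holomorphic map $T\circ T$ are bounded near $z^*$ and tend to a constant. Their derivatives at $z^*$ would tend to $0$, whereas they have modulus $1$. So $h<1$, and the eigenvalues of the Hessian are less than $2/h$ near $z^*$. By Taylor's formula, $G$ then decreases strictly at each step taken from a nearby point which is not fixed. Stability gives $G(z)>G(z^*)$ for all nearby $z\ne z^*$.

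THEOREM 4.1. *A consistent system of $k\ge2$ circles has at most $2k-3$ false limits, for any positive weights and any $\rho>0$.*

*Proof.* 1. By the proof of Corollary 3.1, we may assume that the centers do not all coincide. Then the degree of $R$ is between $2$ and $k$. The solutions are finite in number, so they are strict local minima of $G$. By Lemma 4.1 it suffices to show that $G$ has at most $2k-2$ strict local minima.

2. Surround finitely many such minima by disjoint discs, on whose boundaries $G$ exceeds its value at the respective centers. After a small change of $c$, each disc still contains a local minimum. By Sard's theorem, the change can be made so that all critical points are nondegenerate. Thus it suffices to count roots of (4.2) with $|R'|<1$.

3. Here we follow [9]. Each such root is an attracting fixed point of the rational function $T\circ T$. By (F1) its basin contains a point $z$ such that $z$ or $T(z)$ is a critical point of $R$. The basins are disjoint and invariant under $T$, and $R$ has at most $2k-2$ critical points on the Riemann sphere. This proves the theorem.

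NOTE 4.1. If a consistent system has centers which are not collinear, its solution is unique, so $G$ attains its absolute minimum at only one point. Hence $G$ cannot be invariant under a nontrivial rotation about one of the $a_j$. This excludes the symmetric lenses with a central mass mentioned in § 1.

**5. Systems of circles which attain the bound.** Put $p=k-2$. We start from two orthogonal circles through $0$ and $1$. We add $p$ circles of small weight, with real centers near $0$, so that a solution survives near $1$ while $0$ breaks up into $2p+1$ false limits.

Recall the facts on Gauss quadrature [1, Chapter 1]. Given real numbers $\sigma_0,\sigma_1,\dots$, let $\Lambda$ be the linear functional on polynomials with $\Lambda(u^j)=\sigma_j$, and let $M_q=(\sigma_{i+j})_{0\le i,j\le q}$. Suppose that $M_{q-1}$ is positive definite. Then there is a unique monic polynomial $Q$ of degree $q$ with $\Lambda(Qf)=0$ for $\deg f<q$. Its zeros $t_i$ are real and simple, and there are numbers $\alpha_i>0$ such that

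$$\Lambda(f)=\sum_{i=1}^q\alpha_if(t_i)\qquad(\deg f\le2q-1).\tag{5.1}$$

The $t_i$ and $\alpha_i$ are analytic functions of $\sigma_0,\dots,\sigma_{2q-1}$. Also

$$\det M_q=\Lambda(Q^2)\det M_{q-1},\tag{5.2}$$

so that (5.1) holds in degree $2q$ if and only if $\det M_q=0$.

For real $s$, let $K(v)=v^{-1}+sv+v^2$. Define $\sigma_j(s)$ by expanding the small root of $K(v)=u$ for large $u$:

$$v(u)=\sum_{j\ge0}\sigma_j(s)u^{-j-1}.\tag{5.3}$$

The $\sigma_j$ are real polynomials in $s$, with $\sigma_0=1$, $\sigma_1=0$, $\sigma_2=s$.

LEMMA 5.1. *For each $p\ge1$ there is an $s_0$ at which $M_{p-1}$ is positive definite and $\det M_p$, as a function of $s$, has a simple zero. At $s=s_0$ the formula (5.1) with $p$ nodes is exact through degree $2p$, but not in degree $2p+1$.*

*Proof.* 1. The substitution $u=s^{1/2}u_1$, $v=s^{-1/2}v_1$ gives $u_1=v_1^{-1}+v_1+s^{-3/2}v_1^2$. The small root of $u_1=v_1^{-1}+v_1$ is the Cauchy transform of the density

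$$(2\pi)^{-1}(4-t^2)^{1/2},\qquad-2\le t\le2.\tag{5.4}$$

Hence $s^{-j/2}\sigma_j(s)$ tends to the $j$th moment of (5.4) as $s\to+\infty$, and $M_p$ is positive definite for large $s$. It is not so at $s=0$, since $\sigma_2=0$. Let $s_0$ be the largest $s$ at which $M_p$ is not positive definite. There it is semidefinite and singular.

2. Take $s=s_0$. Let $Q$ be a real monic polynomial of least degree $q$ with $\Lambda(Q^2)=0$. Then $1\le q\le p$, and $M_{q-1}$ is positive definite. By the Cauchy inequality, $\Lambda(Qf)=0$ for $\deg f\le p$. Division by $Q$ shows that (5.1) is exact through degree $p+q$. Let

$$C(u)=\sum_{i=1}^q\frac{\alpha_i}{u-t_i},\qquad\Phi=K\circ C.$$

Since $\Phi$ has degree $3q$, it is not the identity, and so $C\not\equiv v$. Therefore

$$C(u)-v(u)=d\,u^{-N-1}+\cdots,\qquad d\ne0,\quad N\ge p+q+1.\tag{5.5}$$

3. As $K'(v(u))\sim-u^2$, we get $\Phi(u)=u-d\,u^{1-N}+\cdots$. In the coordinate $\zeta=1/u$ this is $\zeta+d\zeta^{N+1}+\cdots$. By (F2), $\Phi$ has at least $N$ finite critical values.

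On the other hand, $C$ has at most $2q-2$ critical values, and $K$ has at most $3$ finite critical values. Hence $N\le2q+1$. With (5.5) and $q\le p$, this gives $q=p$ and $N=2p+1$.

4. It remains to show that the zero is simple. Differentiate (5.2) at $s_0$. Since $\Lambda(Q^2)=0$ and $\partial Q/\partial s$ has degree less than $p$, the derivative of $\det M_p$ is $\det M_{p-1}$ times $(\partial\Lambda/\partial s)(Q^2)$. From $K(v)=u$ we have $\partial v/\partial s=-v\,\partial v/\partial u$. Integrating over a large circle, we find

$$\frac{\partial\Lambda}{\partial s}(Q^2)=-\frac1{2\pi i}\oint Q^2v\frac{\partial v}{\partial u}\,du=\frac1{2\pi i}\oint QQ'v^2\,du .$$

By (5.5), replacing $v$ by $C$ changes the last integrand by $O(u^{-4})$, and so leaves the integral unchanged. Its value is therefore $\sum\alpha_i^2Q'(t_i)^2>0$, which proves the lemma.

NOTE 5.1. For $p=1$, $s_0=0$ and $t_1=0$. For $p=2$, $\det M_2=s^3-1$, $s_0=1$, and $Q=u^2-u-1$. The quadrature then gives $3$ for the fifth moment, while $\sigma_5=5$.

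The next lemma describes how a closed curve of roots of (4.2) breaks up.

LEMMA 5.2. *Fix $N\ge1$. Let $\varepsilon\ne0$ be real, and let $\varphi$ and $E$ be holomorphic for $\frac12<|w|<2$, with $\varphi(\bar w)=\overline{\varphi(w)}$. Let these depend on a parameter in such a way that $\varepsilon\to0$, and $\varphi(w)\to w$ and $E(w)\to w^{-N-1}$ uniformly. Suppose that $R$ is holomorphic on the image of $\varphi$ and*

$$R(\varphi(w))=\varphi(1/w)+\varepsilon E(w).$$

*Then, ultimately, $\bar z=R(z)$ has $N$ roots with $|R'|<1$, within $o(1)$ of the vertices of a regular $N$-gon inscribed in the unit circle.*

*Proof.* Near the unit circle,

$$\varphi(\bar w)-\varphi(1/w)=(\bar w-1/w)J,\qquad J=\int_0^1\varphi'\big((1-t)/w+t\bar w\big)\,dt,$$

and $J\to1$ in the $C^1$ sense. Put $z=\varphi(w)$ and $w=(1+\varepsilon\xi)^{1/2}e^{i\theta}$, with $-2\le\xi\le2$. Then

$$\varepsilon^{-1}w\,(\bar z-R(z))=\xi J-wE(w)\ \longrightarrow\ \xi-e^{-iN\theta},$$

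together with first derivatives in $(\xi,\theta)$. The limit has $2N$ zeros $\theta=l\pi/N$, $\xi=(-1)^l$, with Jacobians $(-1)^lN$. These zeros persist, with the same signs of the Jacobians.

The change from $(\xi,\theta)$ to $z$ has a Jacobian of constant sign, and a nonzero complex factor does not affect the sign at a zero. Hence the Jacobian of $\bar z-R(z)$, which is $|R'|^2-1$, alternates in sign at the $2N$ roots. This proves the lemma.

THEOREM 5.1. *For every $k\ge3$ there are $k$ circles with distinct centers and exactly one common point, at which the gradients have rank $2$, and there are positive weights, such that the method has exactly $2k-3$ false limits for every $\rho$ with $0<\rho\le2/\omega$. All of them are attractive.*

*Proof.* 1. Let $p=k-2$ and $N=2p+1$, and take $s_0$ from Lemma 5.1. We use a small real parameter $\delta$, a real $s$ near $s_0$, and a complex $b$ near $b_0=\frac12(1+i)$. Analytic dependence on these parameters is meant in the real sense. Define the following rational functions with real coefficients:

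$$D(y)=\Big(1-\frac yb\Big)\Big(1-\frac y{\bar b}\Big),\qquad\Psi(y)=\frac{y^2+s\delta y}{D(y)},\qquad\phi(y)=y+\Psi(\delta^3/y).$$

For $\delta>0$, the relation $z=\phi(y)$ becomes, with $z=\delta^2u$ and $y=\delta^2w$,

$$u=w+\frac{sw^{-1}+w^{-2}}{D(\delta/w)}.\tag{5.6}$$

There is a constant $A$, independent of the parameters, such that (5.6) has an inverse $w=u+O(1/u)$ for $|u|\ge A$. The inverse is analytic in the parameters, also at $\delta=0$, where $1/w$ is the function $v(u)$ of (5.3). Thus we may define $S(z)$ for $|z|\ge A\delta^2$ by

$$S(\phi(y))=\phi(\delta^3/y)=\delta^3/y+\Psi(y).\tag{5.7}$$

This is the Schwarz function of the image under $\phi$ of the circle $|y|^2=\delta^3$.

2. The only poles of $S$ in $|z|\ge A\delta^2$ are simple ones at $a=\phi(b)$ and $\bar a$. The residue at $a$ is $\mu=\phi'(b)\operatorname{Res}_b\Psi$, and $S(\infty)=|b|^2$. Put

$$P(z)=|b|^2+\frac{\mu}{z-a}+\frac{\bar\mu}{z-\bar a}.$$

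The numbers $a$ and $\mu$ are analytic in the parameters, and $P=\Psi$ when $\delta=0$. The function $S-P$ is holomorphic for $|z|\ge A\delta^2$ and vanishes at infinity, while $P$ is holomorphic for $|z|\le A\delta^2$. Hence

$$S(z)-P(z)=\sum_{j\ge0}\delta^{2j+3}\tilde\sigma_jz^{-j-1},\tag{5.8}$$

where, by (5.7),

$$\tilde\sigma_j=\frac1{2\pi i}\oint_{|u|=A}u^j\left[\frac1w+\delta^2\,\frac{sw+\delta w^2}{D(\delta^2w)}\right]du .$$

The $\tilde\sigma_j$ are real, analytic in the parameters, and uniformly $O(A^j)$. They reduce to $\sigma_j(s)$ when $\delta=0$.

Let $\tilde M_q$ be the matrices formed from the $\tilde\sigma_j$. By Lemma 5.1, $\tilde M_{p-1}$ is positive definite for parameters near $(0,s_0,b_0)$. Let $t_i$ and $\alpha_i>0$ be the nodes and coefficients of the corresponding formula (5.1) with $p$ nodes, and define

$$R(z)=P(z)+\sum_{i=1}^p\frac{\delta^3\alpha_i}{z-\delta^2t_i}.\tag{5.9}$$

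3. At $\delta=0$, $b=b_0$ we have $R(z)=z^2/(2z^2-2z+1)$, so $R(1)=1$ and $R'(1)=0$. Hence $R$ has a real fixed point $\hat z$ near $1$, analytic in the parameters. Let

$$\tau=\frac{2\operatorname{Re}\mu}{|\hat z-a|^2}+\sum_{i=1}^p\frac{\delta^3\alpha_i}{(\hat z-\delta^2t_i)^2}.$$

We shall determine $s$ and $b$ as functions of $\delta$ from the three real equations

$$\det\tilde M_p=0,\qquad\operatorname{Im}\mu=0,\qquad\tau=1.\tag{5.10}$$

Let $\delta=0$. The first equation then involves only $s$, and has the simple root $s_0$. The others involve only $b$, and $\mu=|b|^2b^2/(b-\bar b)$. Thus $\operatorname{Im}\mu$ vanishes, with nonzero gradient, along the ray $b=\beta(1+i)$, $\beta>0$. On this ray $\mu=2\beta^3$, and $R(\hat z)=\hat z$ reads $\hat z=2\beta^2+\tau(\hat z-\beta)$, or

$$(1-\tau)(\hat z-\beta)=2\beta^2-\beta .$$

At $\beta=\frac12$, where $\hat z=1$, this gives $\tau=1$ and $d\tau/d\beta=-2$. So (5.10) holds at $(0,s_0,b_0)$, with nonzero Jacobian with respect to $(s,b)$. The implicit function theorem gives a solution $s(\delta)$, $b(\delta)$, which is used from now on, with $\delta>0$ small.

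4. Now (5.9) has the form (4.1), with $k$ distinct poles and positive residues. Since $\tau=1$, Lemma 2.1 shows that it belongs to a weighted system of $k$ circles through $\hat z$. Two centers are near $\frac12(1\pm i)$ and the rest are near $0$. They are not collinear, so $\hat z$ is the only solution and the gradients there have rank $2$.

5. By the first equation in (5.10), the quadrature is exact through degree $2p=N-1$. From (5.8) and (5.9),

$$R(z)-S(z)=\sum_{j\ge N}\delta^{2j+3}d_jz^{-j-1},\qquad d_j=\sum_i\alpha_it_i^j-\tilde\sigma_j .$$

Here $d_j=O(B^j)$ uniformly, for some constant $B$, and the series converges for $|z|>B\delta^2$. By Lemma 5.1, $d_N$ tends to a real number $d\ne0$ as $\delta\to0$.

Put $\lambda=\delta^{3/2}$, $R^*(z)=R(\lambda z)/\lambda$, and $\varphi(w)=\phi(\lambda w)/\lambda$. On $\frac12<|w|<2$ we have $\varphi(w)=w+O(\delta)$, and (5.7) gives

$$R^*(\varphi(w))-\varphi(1/w)=\sum_{j\ge N}\delta^{j/2}d_j\,\varphi(w)^{-j-1}=d\,\delta^{N/2}\big(w^{-N-1}+o(1)\big).$$

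By Lemma 5.2, equation (4.2) has $N=2k-3$ attractive roots of modulus about $\delta^{3/2}$. They differ from $\hat z$, so they are false limits whenever $0<\rho\le2/\omega$. By Theorem 4.1 there are no others.

NOTE 5.2. The lens (5.9) has exactly $5k-5$ images. With $\hat z$ it has $2k-2$ attractive roots, whose basins contain all the critical points of $R$. By (F2), applied to $T\circ T$, there is then no root with $|R'|=1$. The field $z-\overline{R(z)}$ has index $1$ on a large circle and at each of the $k$ poles. Hence there are $3k-3$ roots with $|R'|>1$.

For equal weights we use a theorem of Geyer [7]: for every $l\ge2$ there is a polynomial $q$ of degree $l$ with $l-1$ distinct points at which $q(\zeta)=\bar\zeta$ and $q'(\zeta)=0$.

THEOREM 5.2. *For every $k\ge3$ there is a consistent system of $k$ circles which, with equal weights, has at least $k-2$ false limits for every $\rho$ with $0<\rho\le2/\omega$.*

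*Proof.* 1. Take circles through the point $1$ with centers $\delta u_j$, where $\delta>0$ is small and the $u_j$ are near the $k$th roots of unity. Then

$$F(u)\equiv\delta R(\delta u)=\frac1k\sum_j\left(\delta^2\bar u_j+\frac{|1-\delta u_j|^2}{u-u_j}\right).$$

At $\delta=0$, $F=\Pi'/(k\Pi)$, where $\Pi(u)=\prod(u-u_j)$. The Taylor polynomial of $F$ of degree $k-1$ at $u=0$ then determines $\Pi/\Pi(0)=\exp(k\int_0^uF)$, and hence the simple zeros $u_j$, analytically. At the roots of unity this Taylor polynomial is $-u^{k-1}$. By the implicit function theorem, for all small $\delta$ the $u_j$ can be chosen to make it any assigned polynomial in a fixed neighborhood of $-u^{k-1}$.

2. Let $q$ be Geyer's polynomial of degree $k-1$, with leading coefficient $q_0$. Choose a complex $\lambda$ with $q_0\delta^k\bar\lambda\lambda^{1-k}=-1$. Then $|\lambda|^{k-2}=|q_0|\delta^k$, so $\lambda/\delta\to0$, and the polynomial $\delta\bar\lambda\,q(\delta u/\lambda)$ tends to $-u^{k-1}$. Assign it as the Taylor polynomial of $F$. Then, on bounded sets,

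$$R(\lambda\zeta)/\bar\lambda=q(\zeta)+O(|\lambda|/\delta).$$

Hence (4.2) has $k-2$ attractive roots $z=\lambda\zeta$ near $0$. They are not solutions, since all the circles are near the unit circle.

**6. Spheres in higher dimensions.** We first show how to plant a given configuration of minima in a consistent system.

LEMMA 6.1. *Let all $\gamma_i$ and $\beta_j$ be positive, and suppose that*

$$g(x)=\tfrac12\sum_{i=1}^n\gamma_ix_i^2-\sum_{j=1}^q\beta_j\log\|x-b_j\|\tag{6.1}$$

*has $Z$ critical points at which the eigenvalues of the Hessian lie strictly between $0$ and $\sum\gamma_i$. If $q\ge1$, there is a weighted system of $n+q$ spheres, with exactly one solution, which has at least $Z$ attractive points that are not solutions.*

*Proof.* Take the $n$ spheres of radius $1$ centered at the unit coordinate vectors, with weights $\gamma_i/2$. They meet only at $0$ and at $\hat x=(2/n,\dots,2/n)$. Add the spheres through $\hat x$ with centers $\varepsilon b_j$ and weights $\varepsilon^2\beta_j/\|\hat x-\varepsilon b_j\|^2$. For small $\varepsilon>0$, $\hat x$ is the only solution.

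By (2.3) and the remark after it, $\varepsilon^{-2}\omega G(\varepsilon x)$, less a constant, tends to $g(x)$ as $\varepsilon\to0$. The convergence includes two derivatives, on compact sets avoiding the $b_j$. Also $\omega\to\frac12\sum\gamma_i$. So the given critical points yield attractive points of $G$ near $0$.

THEOREM 6.1. *Let $n\ge3$ and $\nu=\lfloor n/2\rfloor$. Let $l\ge4$ be even and $p\ge2$. There are $k$ spheres in $n$-space with exactly one common point, and positive weights, having at least $Z$ false limits for every $\rho$ with $0<\rho\le2/\omega$, where*

$$k=n+1+\nu l,\quad Z=l^\nu\qquad\text{if } n \text{ is even};$$

$$k=n+p+\nu l,\quad Z=(p-1)\,l^\nu\qquad\text{if } n \text{ is odd}.$$

*Proof.* 1. Write $x=x'$ if $n$ is even and $x=(x_0,x')$ if $n$ is odd, where $x'=(z_1,\dots,z_\nu)$ has complex coordinates. We first find a function $g_0$ of the form (6.1) with whole spheres of minima. If $n$ is even, take $g_0=\frac12\|x\|^2-\log\|x\|$. It is least on the unit sphere, where its second derivative in the normal direction is $2$.

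2. If $n$ is odd, let $t_i$ and $\alpha_i$ belong to the Gauss formula with $p$ nodes for the density (5.4). Put

$$\varphi(w)=w+\delta^2/w,\qquad R(z)=\delta^2z+(1-\delta^4)\sum_{i=1}^p\frac{\alpha_i}{z-\delta t_i}.$$

With $z=\varphi(w)$ we have $\varphi(1/w)=\delta^2z+(1-\delta^4)/w$. Also $1/w=\sum\sigma_j\delta^jz^{-j-1}$, where the $\sigma_j$ are now the moments of (5.4). The quadrature is exact through degree $2p-1$, and by (5.2) not in degree $2p$. So Lemma 5.2 applies with $N=2p$. For small $\delta$, it gives at least $p-1$ roots of $\bar z=R(z)$ in the upper half-plane, near the unit circle, with $|R'|<1$. Let

$$g_0(x)=\tfrac12(1-\delta^2)x_0^2+\tfrac12(1+\delta^2)\|x'\|^2-(1-\delta^4)\sum_i\alpha_i\log\|x-(\delta t_i,0)\|.$$

As a function of $z=x_0+i\|x'\|$, this has the gradient $z-\overline{R(z)}$. Hence $g_0$ has $p-1$ spheres of critical points, on each of which $x_0$ and $\|x'\|>0$ are constant. The eigenvalues of the Hessian normal to these spheres are $1\pm|R'|$.

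3. In either case let $\Sigma$ be one of these spheres. In each of the $\nu$ coordinate planes $z_i$ take the $l$ points $2e^{2\pi ij/l}$, and let $g_1(x)$ be the sum of $-\log\|x-b\|$ over all these $\nu l$ points $b$. On $\Sigma$ the number $B=\|x\|^2+4$ is constant, and $g_1=\sum_iW(z_i)$, where

$$W(re^{i\theta})=-\tfrac12\log\prod_{j=1}^l\big(B-4r\cos(\theta-2\pi j/l)\big).$$

The product equals a function of $r$ minus $2(2r)^l\cos l\theta$. So, for each $r>0$ which occurs, $W$ has a nondegenerate minimum in $\theta$ wherever $\cos l\theta=-1$, and the mixed second derivative vanishes there. Pairing opposite points gives

$$W=-\tfrac14\sum_j\log\big(B^2-16r^2\cos^2(\theta-2\pi j/l)\big),$$

which has a positive second derivative with respect to $r^2$. Since $\sum|z_i|^2$ is constant on $\Sigma$, the $l^\nu$ points where all $|z_i|$ are equal and all $\cos(l\arg z_i)=-1$ are nondegenerate minima of $g_1$ on $\Sigma$.

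4. Let $g=g_0+\varepsilon g_1$ with $\varepsilon>0$ small. Near $\Sigma$, minimize $g$ in the normal directions by the implicit function theorem. The resulting function on $\Sigma$ is a constant plus $\varepsilon g_1+O(\varepsilon^2)$, with two derivatives. Thus each minimum of step 3 gives a nondegenerate minimum of $g$, and there are $Z$ of these in all. The eigenvalues of the Hessian there are positive and at most $2+o(1)$, while $\sum\gamma_i\ge n\ge3$. Lemma 6.1 completes the proof.

COROLLARY 6.1. *For each $n\ge3$ there is a $\kappa_n>0$ such that, for all large $k$, some consistent system of $k$ spheres in $n$-space has, with suitable weights, at least $\kappa_nk^{\lceil n/2\rceil}$ false limits for $0<\rho\le2/\omega$.*

*Proof.* Take $p=l+1$, with $l$ as large as $k$ permits. Make up the number $k$ with further spheres of small weight through the solution; the attractive points persist.

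NOTE 6.1. For $n=3$, the choice $p=l+1$ gives $(k-4)^2/4$ false limits when $k\ge12$ is a multiple of $4$. In the other direction, clearing denominators in $T(x)=x$ gives $n$ equations of degree $2k+1$. By Bézout's theorem there are at most $(2k+1)^n$ attractive points. For $n=2$, Theorems 4.1 and 5.1 show that the exponent $\lceil n/2\rceil$ is the correct one.
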